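\documentclass[onecolumn,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\lb}{\lambda_{\mathrm b}}
\newcommand{\li}{\lambda_{\mathrm{iso}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Algorithmic infeasibility of community detection persists under an exact E-step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expectation--maximization (EM) algorithm with belief propagation can miss communities in a network with several edge types and yet find them once a type is discarded. We prove that this also happens when the E-step computes the exact posterior. Our setting is the sparse labeled stochastic blockmodel with $N$ vertices, two equal modules, and a fixed number of edge types. Merge the types that are given the same initial estimate. If the merged network is below its detectability threshold, exact EM detects nothing for at least $N^{1/5}$ iterations, however informative the full network is. For starts that give all types the same estimate, this condition is sharp: below the threshold every such start fails, and above it an explicit one succeeds. We also determine the exact set of parameter estimates at which the posterior is asymptotically factorized.
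\end{abstract}

\maketitle

Consider a survey that records several kinds of ties among the same people. We believe that all of them reflect one division into groups, but we do not know how strongly each kind does so. A standard approach is to fit a blockmodel by the expectation--maximization (EM) algorithm \cite{DLR,Decelle}. We guess the strengths, infer the groups under that guess (E-step), re-estimate the strengths (M-step), and repeat.

Kawamoto \cite{K1,K2} found that an additional edge type can make this procedure fail, and called the effect algorithmic infeasibility. His E-step is belief propagation (BP) started from random messages. His threshold rests on a transient during which the messages do not yet reflect the network and the estimated strengths shrink at equal rates. Whether this transient lasts long enough was left open.

This explanation suggests that a better E-step might remove the effect. We therefore ask what EM does when it is given the exact posterior at no cost. There are then no messages to lag behind, and the likelihood never decreases. We prove that the transient and the infeasibility occur nonetheless. The reason is that, while the network with merged types is undetectable, the M-step cannot separate edge types that were initialized alike.

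We work with the labeled stochastic blockmodel (SBM) with two equal modules. Let $N$ be even and $\Omega=\{\tau\in\{\pm1\}^N:\sum_i\tau_i=0\}$. The planted assignment $\sigma$ is uniform on $\Omega$. For an ordered pair $e=(i,j)$ we write $\tau_e=\tau_i\tau_j$, and $\Av$ denotes the average over all $N^2$ pairs. Given $\sigma$, each pair receives an independent Poisson number of undirected edges of type $\alpha\in\{1,\dots,p\}$, with mean
\begin{equation}
\frac{c_\alpha}{2N}(1+\theta_\alpha\sigma_e).
\end{equation}
The number $p$, the average degrees $c_\alpha>0$, and the strengths $\theta_\alpha\in(-1,1)$ are fixed, and $c=\sum_\alpha c_\alpha$. In the notation of Ref.~\cite{K1}, $\theta_\alpha=\Delta c_\alpha/(2c_\alpha)=2x_\alpha-1$. The $\alpha$-edges form the set $E_\alpha$, of size $L_\alpha$, and $E$ is the set of all edges.

The graph is simple with probability bounded away from zero. Conditioned on this, it is within total variation distance $o(1)$ of the usual model with edge probabilities $c_\alpha(1+\theta_\alpha\sigma_e)/N$. Statements that hold with high probability (w.h.p.) therefore carry over to that model.

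An estimate $w=2\hat x-1$ of $\theta$ ranges over a box $\cW=[-\omega,\omega]^p$, where $\omega\in(\max_\alpha|\theta_\alpha|,1)$ is arbitrary. Put $w_e=w_\alpha$ for $e\in E_\alpha$. The likelihood relative to the uniform random graph is
\begin{equation}
Z(w)=\frac1{|\Omega|}\sum_{\tau\in\Omega}\prod_{e\in E}(1+w_e\tau_e),\qquad \ell(w)=\frac1N\log Z(w).
\label{Z}
\end{equation}
Let $\br{\cdot}_w$ be the average over independent samples $\tau,\tau^1,\tau^2,\dots$ from the corresponding posterior. The exact EM algorithm replaces $w$ by the maximizer over $v\in\cW$ of $\sum_{e\in E}\br{\log(1+v_e\tau_e)}_w$. With $\Pi$ the projection onto $\cW$, this reads
\begin{equation}
w^{(t+1)}=\Pi M(w^{(t)}),\qquad M_\alpha(w)=\frac1{L_\alpha}\sum_{e\in E_\alpha}\br{\tau_e}_w .
\label{EM}
\end{equation}
We measure detection by $\br{m^2}_w$, where $m=\sigma\cdot\tau/N$. The overlap of two samples is $q=\tau^1\cdot\tau^2/N$.

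The analysis in Ref.~\cite{K1} uses the band radius and the isolated eigenvalue of the non-backtracking matrix $B'$ with weights $w_e$,
\begin{equation}
\lb(w)=\Big(\sum_\alpha c_\alpha w_\alpha^2\Big)^{1/2},\qquad \li(w)=\sum_\alpha c_\alpha\theta_\alpha w_\alpha .
\end{equation}
We need one more quantity. An initial estimate $w^0$ divides the types into classes $A$ on which $w^0_\alpha$ takes the same value. Merging each class into one type gives another labeled SBM, whose signal-to-noise ratio is
\begin{equation}
\Lambda(w^0)=\sum_A\frac{\big(\sum_{\alpha\in A}c_\alpha\theta_\alpha\big)^2}{\sum_{\alpha\in A}c_\alpha}.
\end{equation}

\begin{theorem}[Failure]\label{fail}
Let $w^0\ne0$ be an interior point of $\cW$. Assume either (i) $\Lambda(w^0)<1$, or (ii) $\lb(w^0)\le1$ and $\li(w^0)<1$. For every $\epsilon>0$ there are $\delta>0$ and $T$ such that, w.h.p., every run started within distance $\delta$ of $w^0$ satisfies
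\[
\sum_{0\le t\le N^{1/5}}\br{m^2}_{w^{(t)}}\le\epsilon .
\]
Moreover, for $T\le t\le N^{1/5}$, the estimates in each class agree to within $\epsilon$, and $\lb(w^{(t)})$ is within $\epsilon$ of $\min\{1,\lb(w^0)\}$.
\end{theorem}

\begin{theorem}[Success]\label{succeed}
Let $w^0\in\cW$ and $\li(w^0)>1$.
(a) If $\lb(w^0)\le1$, there are $\epsilon,\delta>0$ such that, w.h.p., every run started within $\delta$ of $w^0$ has $\br{m^2}_{w^{(t)}}\ge\epsilon$ for all $t\ge0$.
(b) If $p=1$ and $c\theta^2>1$, there are $\epsilon>0$ and $T$ such that, w.h.p., the run from $w^0$ has $\br{m^2}_{w^{(t)}}\ge\epsilon$ for all but at most $T$ values of $t$.
\end{theorem}

\begin{theorem}[Factorized region]\label{flat}
Let $\cF=\{w\in\cW:\lb(w)\le1,\ \li(w)\le1\}$.
(a) If $w\in\cF$, then $\E\br{q^2}_w\to0$, and $\ell(w)\to0$ and $M(w)\to w$ in probability. If $w\in\cW\setminus\cF$, then $\liminf\E\br{q^2}_w>0$.
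(b) For every $\delta>0$ there are $\epsilon>0$ and $T$ such that, w.h.p., in every run all but at most $T$ iterates lie within $\delta$ of $\cF$ or have $\br{m^2}\ge\epsilon$.
\end{theorem}

With known parameters, the threshold is $\sum_\alpha c_\alpha\theta_\alpha^2=1$. It was conjectured in Ref.~\cite{HLM} and proved in Refs.~\cite{LMX,SM}. The rigorous studies of EM-type iterations closest to ours use a mean-field E-step, with random \cite{SWM} or spectral \cite{LWY} initialization. We know of no earlier threshold for the exact iteration at bounded degree.

The shape of $\cF$ is the one suggested by linear stability calculations \cite{VB,Decelle,K1}. Guerra and Toninelli \cite{GT} proved that the overlap vanishes for $\lb<1$ when the couplings are symmetric and nothing is planted, and Ref.~\cite{CO} treats a broad class of null and correctly specified models. Here we need a planted model with wrong parameters, at every point with $\lb>1$ and on the critical surface $\lb=1$ itself.

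In the proofs, $K$ and $\kappa$ are positive constants independent of $N$, which is taken large. By symmetry we may fix $\sigma$. Put $\xi=N^{-2/9}$. For $v$ in or near $\cW$ and $|h|\le\xi$, let $\br{\cdot}_{v,h}$ be the posterior at $v$ reweighted by $e^{hNm^2}$. For the measure under discussion we write
\[
C_e=\br{\tau_e},\qquad \mu=\E\br{m^2},\qquad \rho=\E\br{q^2}.
\]
For a set $S$ of samples, let $q_S=N^{-1}\sum_i\prod_{a\in S}\tau_i^a$ and $m_S=N^{-1}\sum_i\sigma_i\prod_{a\in S}\tau^a_i$. We abbreviate $m_a=m_{\{a\}}$ and $r=m_{\{1,2\}}$. Then
\begin{equation}
\br{q_S^n}=N^{-n}\sum_{i_1,\dots,i_n}\br{\tau_{i_1}\cdots\tau_{i_n}}^{|S|},
\label{multi}
\end{equation}
and $\br{m_S^n}$ is the same sum with the extra factor $\sigma_{i_1}\cdots\sigma_{i_n}$. For $|S|\ge2$, both are at most $\br{q^n}$. Also $\Av C_e=0$, $\mu=\E\Av\sigma_eC_e$, and $\rho=\E\Av C_e^2\ge\mu^2$.

We begin with the M-step. When $\lb>1$ the posterior may be very sensitive to $w$, and the iterates depend on the graph. We handle both problems by convexity, in the manner of Br{\o}ndsted and Rockafellar \cite{BR}. With $\beta_\alpha=\artanh w_\alpha$, the function
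\[
F(\beta,h)=\frac1N\log\frac1{|\Omega|}\sum_{\tau\in\Omega}\exp\Big(\sum_\alpha\beta_\alpha\sum_{e\in E_\alpha}\tau_e+hNm^2\Big)
\]
is convex, with $\partial_{\beta_\alpha}F=L_\alpha M_\alpha/N$ and $\partial_hF=\br{m^2}_w$ at $h=0$. One edge changes $NF$ by at most $K$. Conditioning on the number of edges and using bounded differences gives
\begin{equation}
\mathbb P(|F-\E F|>x)\le Ke^{-\kappa Nx^2}\qquad(0<x\le1),
\label{conc}
\end{equation}
and the same holds for $\ell$.

Call the graph \emph{good} if $|L_\alpha/N-c_\alpha/2|\le\xi^2$ for all $\alpha$, and $|F-\E F|\le\xi^2/3$ throughout a fixed bounded neighborhood of $\artanh(\cW)\times\{0\}$. By Eq.~(\ref{conc}) on a grid and Lipschitz continuity, the graph is good w.h.p. On a good graph, $|\ell-\E\ell|\le K\xi^2$ on $\cW$. The objective of the M-step has second derivative at most $-L_\alpha/4$ in $v_\alpha$, so the usual EM inequality \cite{DLR} gives
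\begin{equation}
\ell(w^{(t+1)})-\ell(w^{(t)})\ge\kappa|w^{(t+1)}-w^{(t)}|^2 .
\label{ascent}
\end{equation}

\begin{lemma}\label{step}
On a good graph, for every $w\in\cW$ there is a point $(v,h)$ with $|v-w|\le\xi$ and $|h|\le\xi$ such that $\br{m^2}_w=\mu+O(\xi)$ and
\begin{equation}
M_\alpha(w)-w_\alpha=(1-w_\alpha^2)(\theta_\alpha\mu-w_\alpha R_\alpha)+O(\xi),\qquad
R_\alpha=\E\Av\frac{(1+\theta_\alpha\sigma_e)C_e^2}{1+v_\alpha C_e}\in[\kappa\rho,K\rho].
\label{drift}
\end{equation}
Here $\mu$, $\rho$, and $R_\alpha$ are deterministic functions evaluated at $(v,h)$, which we call the shadow of $w$.
\end{lemma}

\begin{proof}
Let $z=(\beta,0)$ and $g=\nabla F(z)$. Minimize $\E F(y)-g\cdot(y-z)+|y-z|^2$ over $|y-z|\le\xi$. The value at the center is at most $F(z)+\xi^2/3$. By convexity of $F$, the value on the boundary is at least $F(z)+2\xi^2/3$. Hence a minimizer $y=(\artanh v,h)$ is interior, and $|\nabla\E F(y)-g|\le2\xi$.

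We have $\partial_h\E F=\mu$. The Mecke formula for Poisson sums gives, as in Ref.~\cite{GT},
\[
\partial_{\beta_\alpha}\E F=\frac{c_\alpha}2\,\E\Av(1+\theta_\alpha\sigma_e)\frac{C_e+v_\alpha}{1+v_\alpha C_e}.
\]
Now insert $\frac{C+v}{1+vC}=v+(1-v^2)\big(C-\frac{vC^2}{1+vC}\big)$ and use $\Av\sigma_e=\Av C_e=0$.
\end{proof}

According to Eq.~(\ref{drift}), correlation with $\sigma$ pushes each estimate in the direction of its planted sign, while agreement between samples pulls it toward zero. We next locate the estimates at which both effects vanish.

Put $a_k=\sum_\alpha c_\alpha w_\alpha^k$ and $b_k=\sum_\alpha c_\alpha\theta_\alpha w_\alpha^k$, so that $a_2=\lb^2$ and $b_1=\li$. For fixed $\tau^1,\dots,\tau^k$,
\begin{equation}
\E\prod_{a=1}^k\prod_{e\in E}(1+w_e\tau^a_e)=\exp\Big[\frac N2\sum_{S\neq\emptyset}\big(a_{|S|}q_S^2+b_{|S|}m_S^2\big)\Big].
\label{moment}
\end{equation}
Let $D(x\|x')$ be the Kullback--Leibler divergence between random signs with means $x$ and $x'$. Integrating $\partial_x^2D\ge1+x^2$ twice gives
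\begin{equation}
D(x\|x')\ge\tfrac12(x-x')^2+\tfrac1{36}(x-x')^4.
\label{pinsker}
\end{equation}
Each attainable overlap $m$ is taken by a fraction $e^{-ND(m\|0)+O(\log N)}$ of $\Omega$. The corresponding part $Z_m$ of the sum (\ref{Z}) therefore satisfies
\begin{equation}
N^{-1}\log\E Z_m=\tfrac12\li m^2-D(m\|0)+O(\eta_N),\qquad\eta_N=N^{-1}\log N .
\label{first}
\end{equation}
Jensen's inequality gives the two bounds
\begin{equation}
\E\ell(v)\le\tfrac12(\li(v)-1)_++K\eta_N,\qquad \E\ell(v)\le\tfrac12\li(v)\,\mu(v,h)+2\xi .
\label{upper}
\end{equation}
The second comes from $\E[Z\br{e^{-N\li m^2/2}}]=1$, since the reweighting changes each term by at most a factor $e^{N\xi}$.

\begin{lemma}\label{lower}
If $\lb(w)\le1$, then $\liminf\E\ell(w)\ge0$, with strict inequality if $\li(w)>1$. Uniformly over $\lb(w)\le1-\delta$, we have $\E\ell(w)\ge-K_\delta\eta_N$.
\end{lemma}

\begin{proof}
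We interpolate in the density, as in Ref.~\cite{GT}, but at fixed $m$ and with a constant sharp enough to reach $\lb=1$. Multiply all edge intensities by $1-s$, and set $\Delta(s)=N^{-1}(\log\E Z_m-\E\log Z_m)\ge0$. Then $\Delta(1)=0$. In this proof the brackets are restricted to overlap $m$. Differentiating the Poisson law gives
\begin{equation}
-\Delta'=\frac12\sum_\alpha c_\alpha\E\Av(1+\theta_\alpha\sigma_e)\big[w_\alpha C_e-\log(1+w_\alpha C_e)\big]
\le\frac\rho4+K\E\br{r^2}+K\E\Av|C_e|^3 .
\label{Dprime}
\end{equation}
In particular, $0\le-\Delta'\le K\rho$.

For $k$ samples, the vector $y=(q_S,m_S)_{|S|\ge2}$ determines the empirical law of $(\sigma_i,\tau_i^1,\dots,\tau_i^k)$. Let $J(y)$ be its divergence from the law in which the $\tau^a_i$ are independent given $\sigma_i$, with means $m\sigma_i$. The fraction of $k$-tuples with a given $y$ is at most $N^Ke^{-NJ}$. Let $U=\frac{1-s}2\sum_{|S|\ge2}(a_{|S|}q_S^2+b_{|S|}m_S^2)$. Equation~(\ref{moment}) gives $\E[Z_m^k\br{e^{N(J-U)}}]\le N^K(\E Z_m)^k$, and hence, by Jensen's inequality,
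\begin{equation}
\E\br{J-U}\le k\Delta+K\eta_N .
\label{replica}
\end{equation}
For $k=2$, retaining only the product $\tau^1_i\tau^2_i$ in each module shows that $J\ge\frac12\sum_\pm D(q\pm r\|m^2)$. Since $|b_2|\le\max_\alpha|\theta_\alpha|<1$, Eqs.~(\ref{pinsker}) and (\ref{replica}) give
\begin{equation}
\frac{1-(1-s)a_2}2\,\rho+\kappa\E\br{r^2+q^4}\le2\Delta+m^2\sqrt\rho+K\eta_N .
\label{two}
\end{equation}
If $\lb\le1-\delta$, take $m=O(1/N)$. Then $-\Delta'\le K_\delta(\Delta+\eta_N)$, and Gronwall's inequality proves the last claim.

For $\lb\le1$, let $m$ tend to a small positive constant. Using $m^2\sqrt\rho\le s\rho/10+5m^4/(2s)$ in Eq.~(\ref{two}), we get
\begin{equation}
\tfrac25s\rho+\kappa\E\br{r^2+q^4}\le2\Delta+3m^4/s .
\label{two2}
\end{equation}
To control the cubic term in Eq.~(\ref{Dprime}), take $k=4$. The function $J$ is smooth near $(y,m)=0$, where its Hessian in $y$ is the identity. It attains its minimum, zero, at a point $y=O(m^2)$. Thus, for any $\epsilon>0$ and small enough $m$,
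\[
J\ge(\tfrac12-\epsilon)|y|^2-K_\epsilon(|y|^4+m^4).
\]
This holds for all $y$, because the right side is negative away from the origin. All $|a_k|$ and $|b_k|$ with $k\ge2$ are at most $1$, and $a_4\le\omega^2$. Hence $U\le\frac12|y|^2-\kappa q_{\{1,2,3,4\}}^2$. Equations~(\ref{replica}) and (\ref{multi}) now give
\[
\E\Av C_e^4\le K\epsilon\rho+K_\epsilon(\Delta+\E\br{q^4}+m^4).
\]
Use $|C|^3\le\sqrt\epsilon\,C^2+C^4/\sqrt\epsilon$ and fix a small $\epsilon$. By Eqs.~(\ref{Dprime}) and (\ref{two2}),
\[
-\Delta'\le\frac3{10}\rho+K\Big(\Delta+\frac{m^4}s\Big)\le\Big(\frac3{2s}+K\Big)\Delta+\frac{Km^4}{s^2}.
\]
Integrating with the factor $s^{3/2}e^{Ks}$ gives $\Delta(s)\le Km^4s^{-3/2}$.

Near $s=0$ we use the quartic term instead. Since $\rho^2\le\E\br{q^4}$, Eq.~(\ref{two}) implies $\rho^2\le K(\Delta+m^{8/3})$. So $(\Delta+m^{8/3})^{1/2}$ is $K$-Lipschitz, and $\Delta(0)\le K(m^4s^{-3/2}+m^{8/3}+s^2)$. Taking $s=m^{8/7}$, we obtain
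\[
\E\ell(w)\ge\tfrac12(\li-1)m^2-Km^{16/7}-o(1),
\]
with $K$ independent of $m$. Since $16/7>2$, both remaining claims follow.
\end{proof}

\begin{lemma}\label{region}
(a) Let $w\in\cF$ and $\epsilon>0$. For all $v$ close enough to $w$ and all $|h|\le\xi$,
\[
\E\br{\mathbf 1\{|m_1|+|q|>\epsilon\}}_{v,h}\le e^{-\kappa N}.
\]
(b) Let $w\in\cW\setminus\cF$, $v_N\to w$, and $|h_N|\le\xi$. Then $\liminf\rho(v_N,h_N)>0$.
\end{lemma}

\begin{proof}
(a) By Eqs.~(\ref{first}) and (\ref{pinsker}), for any $\epsilon'>0$ the terms with $|m|>\epsilon'$ make an exponentially small contribution to $\E Z(w)$. In $\E Z(w)^2$, the exponential rate of a given empirical law is $U-J\le-q^4/36$ when $m_1=m_2=0$. This rate is continuous in the law. So for small $\epsilon'<\epsilon/2$, the pairs with $|m_1|,|m_2|\le\epsilon'$ and $|q|\ge\epsilon/2$ also make an exponentially small contribution.

By Lemma~\ref{lower} and Eq.~(\ref{conc}), for each $x>0$ we have $Z(w)\ge e^{-xN}$ except with exponentially small probability. Markov's inequality then shows that, except with exponentially small probability, the event in question has exponentially small mass at $(w,0)$. Moving to $(v,h)$ multiplies this mass by at most $e^{KN(|v-w|+\xi)}$ when $|E|\le cN$. This proves (a).

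(b) If $\lb\le1<\li$, Lemma~\ref{lower} and Eq.~(\ref{upper}) bound $\mu$ from below, and $\rho\ge\mu^2$. Suppose now that $\lb>1$ and that $\rho\to0$ along a subsequence. We show that posterior samples would then look locally like planted assignments, which the spectrum of $B'$ forbids. A spectral refutation of local statistics was used for a different purpose in Ref.~\cite{BMR}.

By Eq.~(\ref{multi}) and exchangeability within each module, $\E\br{\tau_{i_1}\cdots\tau_{i_n}}^2\le K_n\sqrt\rho\to0$ for distinct vertices. Thus the spins at boundedly many given vertices become independent and uniform under the posterior. This remains true after conditioning the graph on an event whose probability is bounded below.

Condition on the neighborhoods of a fixed depth around two given vertices being a given forest. The remaining edges have their original law, conditioned on the inner vertices of the forest being isolated, which is such an event. In their posterior, the spins of the forest are therefore asymptotically uniform. Restoring the forest multiplies the weights by its factors $1+v_e\tau_e$.

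It follows that the graph marked with three samples converges locally in probability. The limit is a Galton--Watson tree with Poisson($c_\alpha$) children of type $\alpha$. It carries three independent broadcast processes, in which a child has conditional mean $w_e$ times the spin of its parent.

Put $z_0=\lb^{-2}$. For sample $a$, define
\[
x^a_i=z_0^{\,n}\sum_{\text{paths of length }n\text{ from }i}\ \tau^a_{\text{end}}\prod_{e\in\text{path}}w_e .
\]
On the tree this is a martingale in $n$ with conditional mean $\tau_i^a$. Its second moments obey $V_n=1+z_0V_{n-1}$, so it converges in $L^2$, with second moment $V=1/(1-z_0)$. Define the Bethe Hessian $H(z)$ \cite{WF,SKZ} by
\[
x^{\top}H(z)x=\sum_ix_i^2+\sum_{e=(i,j)\in E}\frac{z^2w_e^2(x_i^2+x_j^2)-2zw_ex_ix_j}{1-z^2w_e^2}.
\]
Neighborhood sizes have bounded moments. Local convergence therefore gives $N^{-1}(x^a)^\top H(z)x^b\to Q_n(z)\delta_{ab}$ in probability, where the off-diagonal terms vanish by spin-flip symmetry.

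To compute $Q=\lim_nQ_n$, cut an $\alpha$-edge $(i,j)$ and let $Y,Y'$ be the martingale limits on its two sides. With $\zeta_\alpha=z_0w_\alpha$, we have $x_i=Y+\zeta_\alpha Y'$, $x_j=Y'+\zeta_\alpha Y$, and $\E YY'=w_\alpha$. Hence
\[
Q(z)=V+\sum_\alpha c_\alpha\frac{z^2w_\alpha^2\big[V(1+\zeta_\alpha^2)+2\zeta_\alpha w_\alpha\big]-zw_\alpha\big[w_\alpha(1+\zeta_\alpha^2)+2\zeta_\alpha V\big]}{1-z^2w_\alpha^2}.
\]
At $z=z_0$ the fraction equals $-\zeta_\alpha^2V-\zeta_\alpha w_\alpha$, and its derivative equals $-w_\alpha^2$. So $Q(z_0)=0$ and $Q'(z_0)=-\lb^2<0$. We can thus fix $z\in(z_0,1/\lb)$ and $n$ with $Q_n(z)<0$. Then $H(z)$ has at least three negative eigenvalues w.h.p.

For a simple graph, the weighted Ihara--Bass formula \cite{WF} states that
\[
\det(1-zB')=\det H(z)\prod_{e\in E}(1-z^2w_e^2).
\]
Since $H(0)$ is the identity, $B'$ has at least three eigenvalues, counted with multiplicity, that exceed $1/z>\lb$. But Theorem 2 of Stephan and Massouli\'e \cite{SM}, applied to the two-module labeled SBM with fixed weights and $c>1$, states that w.h.p. all but at most two eigenvalues of $B'$ have modulus at most $(1+o(1))\max\{\lb,\max_\alpha|w_\alpha|\}$. Here $c>\lb^2>1$ and the maximum is $\lb$, so we have a contradiction.
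\end{proof}

\begin{proof}[Proof of Theorem~\ref{flat}]
Part (a) follows from Lemmas~\ref{step}--\ref{region} and Eq.~(\ref{upper}). For (b), take a good graph and a point $w$ at distance at least $\delta$ from $\cF$. By Lemma~\ref{region}(b) and compactness, its shadow has $\rho\ge\kappa$. Since $0\in\cF$, some $|w_\alpha|\ge\delta/\sqrt p$. If $\br{m^2}_w<\epsilon$ and $\epsilon$ is small, Eq.~(\ref{drift}) moves this coordinate inward by a fixed amount. As $\ell$ is bounded, Eq.~(\ref{ascent}) allows only boundedly many such steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{succeed}]
(a) On a good graph, Lemma~\ref{lower} and Lipschitz continuity give $\ell\ge\kappa$ near $w^0$. By Eq.~(\ref{ascent}), this holds along the whole run. Each shadow then has $\E\ell\ge\kappa/2$, so Eq.~(\ref{upper}) and Lemma~\ref{step} bound $\br{m^2}$ from below.

(b) Let $u$ have the sign of $w^0$ and modulus $\min\{|w^0|,c^{-1/2}\}$. Then $\lb(u)\le1<\li(u)$. The run from $u$ has $\ell\ge\kappa$, so by Eq.~(\ref{upper}) it keeps $\li-1$ bounded below by a positive constant. For $p=1$ the map (\ref{EM}) is nondecreasing, because $F$ is convex. The run from $w^0$ therefore obeys the same bound, and Theorem~\ref{flat}(b) applies.
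\end{proof}

We turn to failure. A small instability could grow to order one in $O(\log N)$ iterations, so it is not enough to know that $\mu$ is small near $\cF$. We need it to be small compared with $\rho$.

\begin{lemma}\label{cavity}
Let $w\in\cF$, $\li(w)<1$, and $\eta>0$. Then $\mu\le\eta\rho+K\xi$ at all $(v,h)$ with $v$ close enough to $w$ and $|h|\le\xi$.
\end{lemma}

\begin{proof}
We use a cavity argument with two vertices, so as to respect the balance constraint. All coefficients are evaluated at $v$. Fix $i,i'$ with $\sigma_i=1=-\sigma_{i'}$, and put
\[
d=(\tau_i-\tau_{i'})/2,\qquad X=2\li md,\qquad f=md\,e^{-X}.
\]
Averaged over the choice of $i,i'$, the quantities $d$, $d^2$, and $d_1d_2$ become $m$, $(1+m^2)/2$, and $(q+m_1m_2)/2$. By exchangeability and Lemma~\ref{region}(a),
\begin{equation}
\E\br f\ge(1-\li-K\epsilon)\mu-Ke^{-\kappa N},\qquad \E\br f^2\le K\epsilon\mu+Ke^{-\kappa N},
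\label{f}
\end{equation}
where $K$ does not depend on $\epsilon$.

Let $\Phi(\tau)$ be the product of $1+v_e\tau_e$ over the edges at $i$ or $i'$, and let $\E'$ average over these edges. Let $\br\cdot_-$ be the measure without them, and put $\Gamma=\br\Phi_-$. As in Eq.~(\ref{moment}),
\[
\E'\Phi=e^{X+O(1/N)},\qquad \E'\Phi(\tau^1)\Phi(\tau^2)=e^{X_1+X_2+G+O(1/N)},\qquad G=\sum_{k\in\{i,i'\}}\tau^1_k\tau^2_k(a_2q+b_2\sigma_kr).
\]
Exchanging $\tau_i$ and $\tau_{i'}$ reverses $d$, changes $m$ by $O(1/N)$, and changes the weight in $\br\cdot_-$ by a factor $e^{O(\xi)}$. Therefore
\begin{equation}
\E[\Gamma\br f]=\E\br{f\Phi}_-=\E\br{md}_-+O(1/N)=O(\xi).
\label{swap}
\end{equation}
Expanding the exponentials, we also find
\[
\E(\Gamma-1)^2\le\E|\br G_-|+K\E\br{m^2+q^2}_-+K/N,\qquad |\br G_-|\le\frac KN\sum_{k\in\{i,i'\}}\sum_j\br{\tau_k\tau_j}_-^2 .
\]
The graph without these edges has the law of the full graph conditioned on $i,i'$ being isolated. This event has probability at least $e^{-2c}$. Hence $\E(\Gamma-1)^2\le K(\mu+\rho+1/N)$.

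By Eq.~(\ref{swap}), $\E\br f=\E[(1-\Gamma)\br f]+O(\xi)$. The Cauchy--Schwarz inequality and Eq.~(\ref{f}) give $(1-\li)\mu\le K\sqrt\epsilon\,(\mu+\rho)+K\xi$. It remains to choose $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fail} under (ii)]
Take a good graph and a small fixed ball $\mathcal U$ around $w^0$. Write $w'$ for the update of $w\in\mathcal U$. By Lemmas~\ref{step} and \ref{region}(a), the step is small, so no projection occurs and $\li(w')<1$. Since $w^0\ne0$, Eq.~(\ref{drift}) gives
\[
\lb(w)^2-\lb(w')^2\ge\kappa\rho-K(\mu+\rho^2+\xi).
\]
If $\mathcal U$ is small enough, Lemmas~\ref{cavity} and \ref{region}(a) make the right side at least $\kappa\rho/2-K\xi$. Consequently,
\begin{equation}
|w'-w|+\br{m^2}_w\le K\big[\lb(w)^2-\lb(w')^2\big]+K\xi .
\label{lyap}
\end{equation}
Note that $N^{1/5}\xi\to0$.

Start within $\delta$ of $w^0$. Let $t_2$ be the exit time from $\mathcal U$, capped at $\lfloor N^{1/5}\rfloor+1$. Let $t_1$ be the first time with $\lb\le1-\delta$, capped at $t_2$. Summing Eq.~(\ref{lyap}) shows that the iterates before $t_1$ are within $K\delta+o(1)$ of $w^0$. By Lemma~\ref{region}(a), the step to time $t_1$ is then arbitrarily small when $\delta$ is small.

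If $t_1<t_2$, Lemma~\ref{lower} gives $\ell(w^{(t_1)})\ge-K\xi^2$, while Eq.~(\ref{upper}) gives $\ell(w^{(t_2)})\le K\xi^2$. By Eq.~(\ref{ascent}) and the Cauchy--Schwarz inequality, the path between these times has length at most $KN^{1/10}\xi=o(1)$.

For small $\delta$, the run therefore stays arbitrarily close to $w^0$ up to and including time $t_2$, and so it does not exit. Summing Eq.~(\ref{lyap}) over $t\le N^{1/5}$ bounds the sum of the overlaps.
\end{proof}

It remains to follow the transient from a start with $\lb>1$. We do not need to solve the spin glass found there. Let $\mathcal D$ be the set of estimates that are constant on each class of $w^0$.

\begin{lemma}\label{blind}
Suppose that $\Lambda(w^0)<1$, $v_N\to w\in\mathcal D$, and $|h_N|\le\xi$. Then $\E\br{m_S^2}_{v_N,h_N}\to0$ for every fixed $S$.
\end{lemma}

\begin{proof}
Here $\sigma$ is random. If the claim fails, then for some $\epsilon>0$ and along a subsequence, the event $m_S^2\ge\epsilon$ has mass at least $\epsilon$ with probability at least $\epsilon$. Its mass at $(w,0)$ is then at least $e^{-o(N)}$, provided that $|E|\le cN$.

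The posterior at $(w,0)$ depends only on the merged network. By drawing $e^{o(N)}$ coordinatewise products of $|S|$ samples, we obtain from the merged network alone a list of vectors $x\in\{\pm1\}^N$. With probability at least $\epsilon/2$, one of them has $(x\cdot\sigma/N)^2\ge\epsilon$.

Add to the merged network an independent edge type of strength $1/2$ and degree $c_0>0$, with $\Lambda+c_0/4<1$. On a new edge, $x_e$ has mean $(\sum_ix_i/N)^2+\frac12(x\cdot\sigma/N)^2$. By Hoeffding's inequality and a union bound, the new edges estimate all squared overlaps in the list to within $o(1)$. We can thus select $\hat\sigma$ with $\E(\hat\sigma\cdot\sigma/N)^2\ge\epsilon^2/2-o(1)$.

Let $C^*_e$ be the correlations of the true posterior of the enlarged network. Then
\[
\E(\hat\sigma\cdot\sigma/N)^2=\E\Av\hat\sigma_eC^*_e\le(\E\Av C_e^{*2})^{1/2}.
\]
Its true parameters have $\lb^2=\li=\Lambda+c_0/4<1$. The right side therefore tends to zero by Lemma~\ref{region}(a), a contradiction.
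\end{proof}

\begin{proof}[Proof of Theorem~\ref{fail} under (i)]
If the theorem fails for some $\epsilon$, there are good graphs with $N\to\infty$ and runs that violate it with $\delta\to0$ and $T\to\infty$. Pass to a subsequence along which, for each fixed $t$, the iterate converges to some $w^t$ and the value of $\rho$ at its shadow converges to some $\rho_t$.

Assume that $w^t\in\mathcal D$, as holds for $t=0$. By Lemma~\ref{blind}, $\mu\to0$ at the shadow, so the overlap at time $t$ tends to zero. The part of $R_\alpha$ that contains $\theta_\alpha$ is
\[
\theta_\alpha\sum_{k\ge2}(-v_\alpha)^{k-2}\,\E\br{m_{\{1,\dots,k\}}^2},
\]
which also tends to zero. Equation~(\ref{drift}) becomes
\begin{equation}
w_\alpha^{t+1}=(1-\gamma^t_\alpha)w^t_\alpha,\qquad \gamma_\alpha^t=\lim\E\Av\frac{(1-(w^t_\alpha)^2)C_e^2}{1+w^t_\alpha C_e}\in[\kappa\rho_t,1].
\label{transient}
\end{equation}
The upper bound follows from $(1-w^2)C^2/(1+wC)\le1-wC$ and $\Av C_e=0$. The rate $\gamma^t_\alpha$ depends on $\alpha$ only through $w_\alpha^t$, so $w^{t+1}\in\mathcal D$ and the induction continues.

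Each coordinate is monotone, so $w^t$ converges to an interior point $w^*$ of $\cW$ that lies in $\mathcal D$. If $w^*\notin\cF$, then $w^*\neq0$, and Lemma~\ref{region}(b) with compactness bounds $\rho_t$ from below for large $t$. This contradicts Eq.~(\ref{transient}). Thus $w^*\in\cF$. On $\mathcal D$, the Cauchy--Schwarz inequality gives $\li\le\sqrt\Lambda\,\lb$, so $\li(w^*)<1$.

We next show that the limiting run cannot jump across the ellipsoid $\lb=1$. Suppose that $\lb(w^{t+1})<1$ and $w^{t+1}\ne w^t$. Then some $u\in\cF$ lies strictly between the two points, and $M(u)\to u$ by Lemmas~\ref{step} and \ref{region}(a). Monotonicity of $\nabla F$ gives, in the limit,
\[
\sum_\alpha c_\alpha(w_\alpha^{t+1}-u_\alpha)(\artanh w^t_\alpha-\artanh u_\alpha)\ge0 .
\]
But no term is positive and at least one is negative. We conclude that $\lb(w^*)=\min\{1,\lb(w^0)\}$, and in particular $w^*\ne0$.

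So $w^*$ satisfies (ii). Choose a fixed $t_0$ with $w^{t_0}$ close enough to $w^*$, and apply that case with a smaller $\epsilon$ from time $t_0$ on. The overlaps before $t_0$ tend to zero. The runs therefore satisfy the theorem for large $N$, a contradiction.
\end{proof}

We can now read off the threshold. For an equal-strength start $w^0=(u,\dots,u)$ with $0<|u|<\omega$, there is one class, and $\Lambda=(\sum_\alpha\Delta c_\alpha)^2/(4c)$. The boundary is
\begin{equation}
\Big|\sum_\alpha\Delta c_\alpha\Big|=2\sqrt c .
\label{plane}
\end{equation}
Below it, every such start fails by Theorem~\ref{fail}. If $|u|\ge c^{-1/2}$, the estimates shrink together and stall near $|\hat x_\alpha-1/2|=1/(2\sqrt c)$, which is the transient described in Ref.~\cite{K1}. Above it, one of the starts $u=\pm c^{-1/2}$ has $\lb=1<\li$ and succeeds by Theorem~\ref{succeed}.

For mixed signs, assume $c^{-1/2}<\omega$ and consider the $2^p$ starts $w^0_\alpha=\pm c^{-1/2}$. All of them fail if $\sum_\alpha|\Delta c_\alpha|<2\sqrt c$, and one succeeds if $\sum_\alpha|\Delta c_\alpha|>2\sqrt c$. This is the polytope of Ref.~\cite{K1}. More generally, a start on the ellipsoid $\lb=1$ and inside $\cW$ has the tangent hyperplane $\li=1$ as its exact threshold.

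The infeasibility follows. Take $(c_1,c_2)=(3,5)$, $(x_1,x_2)=(0.85,0.55)$, and $\omega>0.8$, and start from $\hat x_1=\hat x_2=0.9$. Both types are assortative and the initial signs are correct. Yet $\Delta c_1+\Delta c_2=5.2<2\sqrt8$, so exact EM detects nothing for $N^{1/5}$ iterations. Without the second type, $c_1\theta_1^2=1.47$ and $\li=1.68$, so all but boundedly many iterates are correlated with the planted modules. The first type can be made as informative as we like: for any $c_1$ and $\theta_1$, a second type with large $c_2$ and $\theta_2=1/c_2$ gives $\Lambda<1$.

Algorithmic infeasibility is thus a property of EM itself, and an exact E-step does not remove it. Three matters are not settled here. For $p\ge2$ and starts far outside the ellipsoid, we have not proved success above Eq.~(\ref{plane}). For such starts with mixed signs, our failure condition is $\Lambda<1$, which need not cover the whole polytope. Finally, the exponent $1/5$ comes from our concentration estimate, and we do not know when, or whether, a stalled run escapes.

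\end{document}
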